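# Transfer Without Harm: The Price of Ruling Out Negative Transfer in Gaussian Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A method that borrows from earlier batches of a data stream can be less accurate than one that uses the current batch alone. We study what it costs to exclude this completely. Consider a Gaussian mean $\theta$ of dimension $p\ge3$, with known variance and squared loss, scaled so that the local estimator has risk $p$. Call an estimator *safe* if its risk is at most $p$ at every $\theta$. We prove that every estimator has a safe counterpart whose risk at each $\theta$ is larger by only $O(\sqrt p\log(2+\|\theta\|))$. Over a ball of radius $\rho$, the worst-case price of safety tends to zero as $p\to\infty$ if $\rho\le c\,p^{3/4}(\log p)^{-1/4}$. If $p\to\infty$ and $\rho/p^{3/4}\to\infty$, the price is

$$(1+o(1))\;p\left\{2\Phi\!\left(\frac{\log(\rho^2/p^{3/2})}{\sqrt{2p}}\right)-1\right\}.$$

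Safety therefore costs $o(p)$ exactly when $\log(2+\rho)=o(\sqrt p)$. For a Bayes rule, a direct construction gives these upper bounds in Bayes risk: in Tweedie's formula, replace the square root of the marginal density by its superharmonic envelope. The pointwise results follow by a minimax argument. The additive bound extends to Gaussian linear regression with any full-rank design. The results are statistical, and we do not claim efficient computation.

## 1 INTRODUCTION

Batches of $n$ observations arrive one at a time, and batch $b$ has its own parameter $\beta^{(b)}\in\mathbb R^p$. The *local estimator* uses batch $b$ alone. It is the batch mean in a location model and least squares in a linear model. A *transfer method* also uses the history. It may shrink toward a running central estimate, search a library of earlier parameters, or apply a trained denoiser.

Such a method helps when the current batch resembles what the history suggests. Otherwise it can do worse than the local estimator, which is called negative transfer. We call a method **safe** if, for every history and every value of $\beta^{(b)}$, its mean squared error is at most that of the local estimator. No constant factor or remainder is allowed. In Gaussian models, this is the classical requirement of minimaxity.

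We have two aims: (i) to make an arbitrary transfer method safe while keeping nearly all of its gain; and (ii) to find how much of the gain must be given up in the worst case.

### 1.1 Related work

**Transfer across heterogeneous batches.** Our starting point is Anonymous (2026), who estimates the current parameter by firm thresholding around a robust central estimate. That rule stays within a constant multiple of a high-probability local error bound, but it is not safe (Section 4). Duan & Wang (2023), Tian et al. (2026) and Kim (2026) likewise recover the local *rate* when transfer is unhelpful. Each of these guarantees concerns a particular method and allows constant or logarithmic factors.

**Restricted Bayes estimation.** Hodges & Lehmann (1952) proposed minimizing Bayes risk under a cap on the maximum risk. In one dimension, any gain requires a cap above the local risk (Efron & Morris, 1971; Bickel, 1983). Our lower bound starts from the Fisher-information form of this problem, used by Bickel (1983) and Marazzi (1985).

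The closest earlier work is by Berger. Berger (1982a) showed that the Stein effect lets a minimax rule retain much of the Bayes gain in spherically symmetric problems, and Chen (1988) treated nonspherical normal priors. Berger (1982b) imposed the cap on Stein's unbiased risk estimate. Our construction carries out that idea for arbitrary priors.

**Minimax shrinkage and empirical Bayes.** Stein (1981) proved that Tweedie's formula is minimax when the marginal density has a superharmonic square root. Brown (1971) connected Bayes risk with Dirichlet energy. George (1986) built minimax rules that shrink toward several targets. Empirical Bayes methods learn a prior and have small regret on average over it (Jiang & Zhang, 2009; Chen & Wu, 2026), which does not protect each individual parameter. To our knowledge, the price of minimaxity has not been determined for arbitrary multivariate priors or arbitrary estimators.

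**Gaussian channels.** The hard instance is a random code near capacity. Its analysis uses the standard $\sqrt p$ fluctuation of the information density (Polyanskiy et al., 2010; Ingber et al., 2013).

### 1.2 Main contribution

This literature leaves the following question.

> *Can every way of using the history be made harmless to the current batch, and how much of its benefit must be lost?*

We answer it for Gaussian noise of known variance, squared loss, and $p\ge3$.

- **Every method has a safe counterpart.** Its extra risk at $\theta$ is $O(\sqrt p\log(2+\|\theta\|))$, compared with the local risk $p$ (Theorem 2). Nothing is assumed about the method. As $p\to\infty$, one can instead preserve its risk on a ball of polynomial radius up to a factor $1+o(1)$ and a polynomially small remainder (Theorem 4). Theorem 5 treats linear regression.

- **The price has a threshold and a sharp formula.** On a ball of radius $\rho$, the price vanishes slightly below $\rho=p^{3/4}$. When $p\to\infty$ and $\rho/p^{3/4}\to\infty$, we determine it including the leading constant (Theorem 3).

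- **One construction covers all priors with finite variance.** It solves an obstacle problem and has no tuning parameter. Its worst-case excess Bayes risk attains the sharp formula.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\Delta$ for the Laplacian, and $x_+=\max(x,0)$. The $N(0,I_p)$ density is $\varphi$. The $N(0,1)$ density and distribution function are $\varphi_1$ and $\Phi$. The Fisher information of a nonnegative function $m$, not necessarily of mass one, is $I(m)=\int\|\nabla m\|^2/m$. The letters $c,C$ denote positive universal constants, which we do not optimize.

For $p\ge3$, let $\mathcal D=\{f\in L^{2p/(p-2)}(\mathbb R^p):\nabla f\in L^2\}$, with norm $\|\nabla f\|_{L^2}$.

## 2 THE BASIC CASE: POINT ESTIMATION

Suppose that batch $b$ consists of $n$ independent $N(\beta^{(b)},\sigma^2I_p)$ observations. The variance $\sigma^2$ is known, and the noise is independent of the history and of $\beta^{(b)}$.

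Fix $b$ and condition on the history. Choose any anchor $a$ determined by the history, such as a running central estimate. With $\widetilde\beta^{(b)}$ the batch mean, put $Y=\sqrt n(\widetilde\beta^{(b)}-a)/\sigma$ and $\theta=\sqrt n(\beta^{(b)}-a)/\sigma$. Then

$$Y=\theta+Z,\qquad Z\sim N(0,I_p).$$

By the Rao–Blackwell theorem, it suffices to consider estimators $\delta(Y)$. Write $R(\theta,\delta)=\mathbb E_\theta\|\delta(Y)-\theta\|^2$. Multiplying by $\sigma^2/n$ restores the original units. The safe estimators form the set

$$\mathcal S=\{\delta:R(\theta,\delta)\le p\ \text{ for all }\theta\in\mathbb R^p\}.$$

For $p\le2$, the only safe estimator is $Y$, because $Y$ is admissible (Stein, 1956) and the loss is strictly convex. We assume $p\ge3$ throughout.

### 2.1 A safe online algorithm

Suppose first that the history is summarized by a working prior $G$ for $\theta$, with finite second moment. Write $r(G,\delta)=\int R(\theta,\delta)\,dG$ and $r(G)=\inf_\delta r(G,\delta)$. Let $F=\varphi*G$ and $u=\sqrt F$. Tweedie's formula gives the Bayes rule $y+2\nabla u(y)/u(y)$, which can be arbitrarily inaccurate when $G$ is wrong.

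We replace $u$ by its *superharmonic envelope*

$$v=\arg\min\Big\{\int\|\nabla f\|^2:\ f\in\mathcal D,\ f\ge u\text{ a.e.}\Big\},\tag{1}$$

and define the *envelope rule*

$$\delta_G^\sharp(y)=y+\frac{2\nabla v(y)}{v(y)}.\tag{2}$$

Informally, the envelope fills in the valleys and tails of $u$, and these are where the Bayes rule does harm.

**Algorithm 1** Safe Online Point Estimation

**Input:** Noise level $\sigma$, and any procedure that maps the history to a working prior with finite second moment.

For $b=1,2,\ldots$:

1. Obtain the working prior $G$ from the history and set $u=\sqrt{\varphi*G}$.
2. Solve equation 1 for $v$.
3. Observe batch $b$ and form $Y$.
4. **Output** $\hat\beta^{(b)}=a+(\sigma/\sqrt n)\,\delta_G^\sharp(Y)$.

The construction commutes with translations, so the output does not depend on $a$. Between batches it stores nothing beyond what the input procedure stores.

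### 2.2 Theoretical guarantees

Define the energy lost in passing to the envelope:

$$\Gamma(G)=4\int\|\nabla u\|^2-4\int\|\nabla v\|^2 .$$

**Lemma 1 (Envelope rule).** *For every $G$ with finite second moment, $\delta_G^\sharp$ is safe and $r(G,\delta_G^\sharp)\le r(G)+\Gamma(G)$.*

The main work is to bound $\Gamma(G)$ without using any structure of $G$. Put

$$\psi(\theta)=6\sqrt p\,\log\left(1+\frac{12\sqrt p\,(\|\theta\|^2+3p)}{(p-2)^2}\right).$$

**Theorem 2 (Every method can be made safe).** *Let $p\ge3$.*

*(i) Every $G$ with finite second moment satisfies $\Gamma(G)\le\int\psi\,dG$.*

*(ii) For every estimator $\delta$ there is an estimator $\delta'$ such that*

$$R(\theta,\delta')\le\min\{p,\ R(\theta,\delta)+\psi(\theta)\}\qquad\text{for all }\theta\in\mathbb R^p.\tag{3}$$

Part (i) applies to any stochastic model of the stream whose predictive laws have finite variance. Take $G$ to be the law of the current parameter given the history. If the model is right, Algorithm 1 is within $\int\psi\,dG$ of the optimal filter. If the model is wrong, the algorithm is still no worse than the local estimator, at every batch.

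To see how much of this cost is necessary, define the *price of safety*

$$\Pi(p,\rho)=\sup_\delta\ \inf_{\delta'\in\mathcal S}\ \sup_{\|\theta\|\le\rho}\{R(\theta,\delta')-R(\theta,\delta)\}.$$

Safety is required on all of $\mathbb R^p$. The ball only specifies where the gain of $\delta$ should be retained. The price is nondecreasing in $\rho$ and at most $p$.

**Theorem 3 (The price of safety).**

*(i) For all $p\ge3$ and $\rho\ge0$,*

$$\Pi(p,\rho)\le C\Big(1+\frac{\rho^2}{p}\Big)\exp\left(-\frac{p^3}{96(p+\rho^2)^2}\right).\tag{4}$$

*(ii) Let $p\to\infty$ and $\lambda:=\log(\rho^2/p^{3/2})\to\infty$. Then*

$$\Pi(p,\rho)=(1+o(1))\,p\,\big\{2\Phi\big(\lambda/\sqrt{2p}\big)-1\big\}.\tag{5}$$

*In this limit, the right side of equation 5 also bounds $\Gamma(G)$ uniformly over priors with $\int\|\theta\|^2dG\le\rho^2$. Conversely, there are finitely supported priors on the ball for which every safe estimator has at least this excess Bayes risk.*

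As $p\to\infty$, Theorem 3 gives three regimes.

| Radius | Price of safety |
|---|---|
| $\rho\le c\,p^{3/4}(\log p)^{-1/4}$ | $o(1)$, and exponentially small in $p$ if $\rho^2=O(p)$ |
| $\rho/p^{3/4}\to\infty$ and $\log\rho=o(\sqrt p)$ | $(1+o(1))\sqrt{p/\pi}\,\log(\rho^2/p^{3/2})$ |
| $\log\rho/\sqrt p\to\infty$ | $(1+o(1))\,p$ |

In the last regime, the worst-case price is essentially the entire local risk. The first threshold also has a simple interpretation. At distance $\rho\gg\sqrt p$, James–Stein shrinkage saves about $p^2/\rho^2$, while $\|Z\|^2$ fluctuates by about $\sqrt p$. These quantities balance at $\rho=p^{3/4}$.

An additive cost of $\sqrt p$ matters when transfer is very successful, as on a homogeneous batch late in a stream. The next result shows that small risks can be retained too.

**Theorem 4 (Relative guarantee).** *Let $\rho\ge0$, $\eta\in(0,1)$ and $\Lambda=\log((p+\rho)/\eta)$, and assume $\Lambda^3\le cp$. For every estimator $\delta$ there is a safe $\delta'$ with*

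$$R(\theta,\delta')\le\Big(1+\frac{C\Lambda^{3/2}}{\sqrt p}\Big)R(\theta,\delta)+\eta\qquad\text{for all }\|\theta\|\le\rho.\tag{6}$$

Appendix B contains the proofs.

## 3 THE LINEAR MODEL SETTING

### 3.1 Model and assumptions

Batch $b$ now consists of a design $X^{(b)}\in\mathbb R^{n\times p}$ and responses $y^{(b)}=X^{(b)}\beta^{(b)}+\varepsilon^{(b)}$.

**Assumption 1 (Full rank).** *Each $X^{(b)}$ has rank $p\ge3$.*

**Assumption 2 (Gaussian noise).** *Given the history, $X^{(b)}$ and $\beta^{(b)}$, the noise is $N(0,\sigma^2I_n)$, with $\sigma$ known.*

The designs and parameters may otherwise change arbitrarily, and any fraction of the batches may be heterogeneous. All risks are conditional on the history and the current design.

### 3.2 Safe online regression algorithm

We drop the batch index. Put

$$S=\sigma^2(X^\top X)^{-1},\qquad T=X^\top y/\sigma^2,\qquad\widetilde\beta=ST.$$

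The least squares estimator $\widetilde\beta$ has risk $\operatorname{tr}S$. We take the envelope in the coordinates of the sufficient statistic $T\sim N(S^{-1}\beta,S^{-1})$.

**Algorithm 2** Safe Online Linear Regression

For each batch:

1. Obtain from the history a working prior $G$ for $\beta$ with finite second moment.
2. Observe $(X,y)$. Let $F$ be the marginal density of $T$ under $G$, and set $u=\sqrt F$.
3. Solve equation 1 for $v$.
4. **Output** $\hat\beta=\widetilde\beta+2\nabla v(T)/v(T)$.

### 3.3 Guarantees and their interpretation

Define

$$\psi_S(\beta)=6\|S\|_F\log\left(1+\frac{12\|S\|_F\big(\|S^{-1}\beta\|^2+3\operatorname{tr}S^{-1}\big)}{(p-2)^2}\right).$$

**Theorem 5 (Safe online regression).** *Under Assumptions 1–2, the following hold for every batch, history, design and anchor $a\in\mathbb R^p$.*

1. *Algorithm 2 satisfies $\mathbb E_\beta\|\hat\beta-\beta\|^2\le\operatorname{tr}S$ for all $\beta$. Its Bayes risk under $G$ exceeds the optimum by at most $\int\psi_S(\beta-a)\,dG(\beta)$.*

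2. *For every estimator $\delta$ there is an estimator $\delta'$ such that, for all $\beta\in\mathbb R^p$,*

$$\mathbb E_\beta\|\delta'-\beta\|^2\le\min\big\{\operatorname{tr}S,\ \mathbb E_\beta\|\delta-\beta\|^2+\psi_S(\beta-a)\big\}.$$

Up to a logarithm, safety costs at most the Frobenius norm of $S$, whereas the local risk is its trace. Suppose the eigenvalues of $X^\top X/n$ are bounded above and away from zero. Then the local risk has order $\sigma^2p/n$, and the cost has order at most

$$\frac{\sigma^2\sqrt p}{n}\log\left(1+\frac{p+n\|\beta-a\|^2/\sigma^2}{p^{3/2}}\right).$$

**Remark 1 (Prediction loss).** Under the loss $\|X(\hat\beta-\beta)\|^2/\sigma^2$, the substitution $\theta=S^{-1/2}(\beta-a)$ gives exactly the model of Section 2. Theorems 2–4, including the sharp formula, therefore hold for every full-rank design under this loss.

## 4 EXAMPLES

**One Gaussian source.** Let $G=N(0,\tau^2I_p)$ with $\tau\ge0$, and put $r_0^2=2(p-2)(1+\tau^2)$. Define $v=u$ on $\|y\|\le r_0$, and continue $v$ outside as a multiple of $\|y\|^{2-p}$. This function is $C^1$, superharmonic, at least $u$, and harmonic wherever $v>u$. It therefore solves equation 1, and

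$$\delta_G^\sharp(y)=\Big(1-\min\Big\{\frac1{1+\tau^2},\frac{2(p-2)}{\|y\|^2}\Big\}\Big)y.$$

Thus equation 2 extends the classical truncated James–Stein rule (see Berger, 1982a) to arbitrary priors.

**Firm thresholding.** Take $X^\top X=nI_p$ in the regression algorithm of Anonymous (2026), with $\kappa_0=1$ and the constants from its proof. In our units, it returns its central estimate $m$ whenever $\|Y-m\|^2\le6p$. If $\|\theta-m\|^2=4p$, this event has probability tending to one as $p\to\infty$. The risk is then at least $(4-o(1))p$, four times the local risk.

**Methods with further structure.** Consider any method run for $B$ batches, such as the preceding rule, sparse correction of a source estimate, or a neural denoiser. Apply Theorem 4 with $\rho=Bp$ and $\eta=1/B$. If $\log^3(Bp)=o(p)$, there is a method that is safe at every batch. Whenever $\|\theta\|\le Bp$, its conditional risk is at most $1+o(1)$ times the original risk, plus $1/B$. In particular, it retains a rate of $p/b$ on homogeneous batches whenever the original method has that rate.

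## 5 CONCLUSION

In high-dimensional Gaussian models, exact protection against negative transfer is compatible with nearly all of the gain of any transfer method, provided the relevant parameters lie within $\exp(o(\sqrt p))$ noise units of an anchor. This range cannot be enlarged. Above the radius $p^{3/4}$, the worst-case price is given by equation 5. The superharmonic envelope attains it in Bayes risk, and random codes show that it is necessary.

## REFERENCES

Anonymous. Robust statistical learning from streaming data: An adaptive transfer perspective. Submitted to ICLR 2027, 2026.

A. A. Balinsky, W. D. Evans, and R. T. Lewis. *The Analysis and Geometry of Hardy's Inequality*. Springer, 2015.

J. O. Berger. Bayesian robustness and the Stein effect. *Journal of the American Statistical Association*, 77, 1982a.

J. O. Berger. Estimation in continuous exponential families: Bayesian estimation subject to risk restrictions and inadmissibility results. In *Statistical Decision Theory and Related Topics III*, 1982b.

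P. J. Bickel. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, 1983.

L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics*, 42, 1971.

J. Chen and Y. Wu. Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070, 2026.

S.-Y. Chen. Restricted risk Bayes estimation for the mean of the multivariate normal distribution. *Journal of Multivariate Analysis*, 24, 1988.

Y. Duan and K. Wang. Adaptive and robust multi-task learning. *Annals of Statistics*, 51, 2023.

B. Efron and C. Morris. Limiting the risk of Bayes and empirical Bayes estimators, Part I. *Journal of the American Statistical Association*, 66, 1971.

K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39, 1953.

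E. I. George. Minimax multiple shrinkage estimation. *Annals of Statistics*, 14, 1986.

J. L. Hodges and E. L. Lehmann. The use of previous experience in reaching statistical decisions. *Annals of Mathematical Statistics*, 23, 1952.

A. Ingber, R. Zamir, and M. Feder. Finite-dimensional infinite constellations. *IEEE Transactions on Information Theory*, 59, 2013.

W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics*, 37, 2009.

S.-J. Kim. Multi-task linear regression without eigenvalue lower bounds: Adaptivity, robustness, and safety. arXiv:2605.17126, 2026.

E. H. Lieb and M. Loss. *Analysis*, second edition. American Mathematical Society, 2001.

A. Marazzi. On constrained minimization of the Bayes risk for the linear model. *Statistics & Decisions*, 3, 1985.

Y. Polyanskiy, H. V. Poor, and S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Transactions on Information Theory*, 56, 2010.

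C. Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In *Proceedings of the Third Berkeley Symposium*, 1956.

C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9, 1981.

Y. Tian, M. Li, and M. Avella Medina. Contaminated multi-task learning with heterogeneity: Fundamental limits and optimal algorithms. arXiv:2607.02681, 2026.

## A LIMITATIONS AND DIRECTIONS FOR FUTURE RESEARCH

**Computation.** Equation 1 is a convex problem over functions of $p$ variables, and we give no efficient general solver. The pointwise counterparts of arbitrary estimators come from an existence argument, applied separately for each history.

**The noise model.** Our proofs of exact safety use Gaussian noise with known variance. Unknown variance and general sub-Gaussian noise are not covered.

**Small radii.** For $\rho=O(p^{3/4})$ we prove upper bounds only. The best exponent in equation 4 and the exact price in the window $\rho\asymp p^{3/4}$ remain open.

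## B PROOFS FOR SECTION 2

Sections B.1–B.3 allow a general covariance $S\succ0$, so that they also cover regression.

### B.1 Preliminaries

Let $\widetilde\beta=\beta+\xi$ with $\xi\sim N(0,S)$. Put $T=S^{-1}\widetilde\beta$ and

$$\chi=\|\xi\|^2-\operatorname{tr}S,\qquad\text{so that}\quad\mathbb E\chi=0,\quad\mathbb E\chi^2=2\|S\|_F^2.$$

Safe now means risk at most $\operatorname{tr}S$ everywhere. The location model is the case $S=I_p$, $\beta=\theta$, $\xi=Z$, $T=Y$.

The density $f_\beta$ of $T$ satisfies $\nabla f_\beta=-\xi f_\beta$ and $\Delta f_\beta=\chi f_\beta$, where $\xi=St-\beta$ at the point $t$. Let $F=\int f_\beta\,dG$, and let $\mathbb E$ include the draw $\beta\sim G$. Then

$$s:=\nabla\log F=-\mathbb E[\xi\mid T],\qquad\Delta F/F=\mathbb E[\chi\mid T].\tag{7}$$

For $g\in L^2(f_\beta)$, expanding the square gives

$$\mathbb E_\beta\|\xi+g(T)\|^2=\operatorname{tr}S+\int\big(\|g\|^2f_\beta-2g\cdot\nabla f_\beta\big).\tag{8}$$

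Let $H$ be a finite measure with marginal $m=\int f_\beta\,dH$. Its Bayes rule is $\widetilde\beta+\nabla\log m$, which yields Brown's identity

$$\inf_\delta\int R(\beta,\delta)\,dH=H(\mathbb R^p)\operatorname{tr}S-I(m).\tag{9}$$

In particular, $r(G)=\operatorname{tr}S-4\int\|\nabla u\|^2$, and $u\in H^1(\mathbb R^p)$.

If $k$ is weakly differentiable and $\mathbb E[k(T)^2+\|\nabla k(T)\|^2]<\infty$, then

$$\mathbb E[\chi\,k(T)]=-\mathbb E[s\cdot\nabla k].\tag{10}$$

Indeed, for $G$-almost every $\beta$, Gaussian integration by parts gives $\mathbb E_\beta[\chi k]=\mathbb E_\beta[\xi\cdot\nabla k]$. Average this and use equation 7.

We also use two standard results.

- For $p\ge3$, $\mathcal D$ is a Hilbert space. It contains $H^1$, embeds continuously in $L^{2p/(p-2)}$, and has $C_c^\infty$ as a dense subspace. Every $f\in\mathcal D$ satisfies Hardy's inequality $4\int\|\nabla f\|^2\ge(p-2)^2\int f(t)^2\|t\|^{-2}dt$ (Lieb & Loss, 2001; Balinsky et al., 2015).

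- Let $\mathcal A$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal B$ be convex. If a real function on $\mathcal A\times\mathcal B$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_{\mathcal A}\sup_{\mathcal B}=\sup_{\mathcal B}\min_{\mathcal A}$ (Fan, 1953).

### B.2 Envelope inequalities

*Proof of Lemma 1.* The feasible set in equation 1 is nonempty, closed and convex in $\mathcal D$. So $v$ exists, is unique, and is characterized among feasible functions by

$$\int\nabla v\cdot\nabla(f-v)\ge0\qquad\text{for all }f\in\mathcal D\text{ with }f\ge u.\tag{11}$$

In particular, $\int\nabla v\cdot\nabla k\ge0$ for every nonnegative $k\in\mathcal D$.

For $\eta>0$, put $g_\eta=2\nabla v/(v+\eta)$. The function $f_\beta/(v+\eta)$ is nonnegative and lies in $H^1$. By equation 8,

$$\mathbb E_\beta\|\xi+g_\eta\|^2=\operatorname{tr}S-4\int\nabla v\cdot\nabla\frac{f_\beta}{v+\eta}\le\operatorname{tr}S.$$

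Letting $\eta\downarrow0$ and applying Fatou's lemma proves safety.

Put $q=2\nabla v/v$. Since $0<u\le v$, we have $q\in L^2(F)$ and $u^2/v\in H^1$. Averaging equation 8 gives

$$r(G,\delta_G^\sharp)=\operatorname{tr}S-4\int\nabla v\cdot\nabla(u^2/v).$$

The function $f=(v+u^2/v)/2$ is at least $u$, by the arithmetic–geometric mean inequality. Equation 11 therefore gives $\int\nabla v\cdot\nabla(u^2/v)\ge\int\|\nabla v\|^2$. Hence $r(G,\delta_G^\sharp)\le\operatorname{tr}S-4\int\|\nabla v\|^2=r(G)+\Gamma(G)$. □

Write $\Gamma=\Gamma(G)$, so that $0\le\Gamma\le\operatorname{tr}S$. Define the nonnegative functions

$$h=v/u-1,\qquad\ell=2\log(v/u)=2\log(1+h).$$

Inside expectations, they are evaluated at $T$.

**Lemma 6 (Two bounds on the energy loss).** *Let $G$ have finite second moment. Then*

$$\Gamma=4\int\nabla u\cdot\nabla(u-v)=4\int\|\nabla(v-u)\|^2\ge(p-2)^2\,\mathbb E\frac{h^2}{\|T\|^2}.\tag{12}$$

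*For every Borel function $\omega:[0,\infty)\to[0,2]$, with $K(x)=\int_0^x\omega$,*

$$\Gamma\le\mathbb E[\chi K(\ell)]+\mathbb E\Big[\|s\|^2\Big(1-\omega(\ell)+\tfrac14\omega(\ell)^2e^{-\ell}\Big)\Big].\tag{13}$$

*Proof.* Taking $f=u$ and $f=2v-u$ in equation 11 gives $\int\nabla v\cdot\nabla(v-u)=0$. This proves the equalities in equation 12. The inequality is Hardy's, applied to $v-u=uh$. Cauchy–Schwarz then gives

$$\mathbb Ee^{\ell/2}=1+\mathbb Eh\le1+\frac{\sqrt{\Gamma\,\mathbb E\|T\|^2}}{p-2},\tag{14}$$

so $\ell$ has moments of all orders.

We have $v^2=Fe^\ell$ and $\nabla\ell=q-s$. The definition of $\Gamma$ and equation 10 with $k=K(\ell)$ give, respectively,

$$\Gamma=\mathbb E\big[\|s\|^2-e^\ell\|q\|^2\big],\qquad\mathbb E[\chi K(\ell)]=\mathbb E\big[\omega(\ell)(\|s\|^2-s\cdot q)\big].$$

The second identity uses the Sobolev chain rule for the Lipschitz function $K$. It holds for any Borel representative of $K'$, because $\nabla\ell=0$ almost everywhere on the preimage of a null set. Subtracting,

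$$\Gamma-\mathbb E[\chi K(\ell)]=\mathbb E\big[(1-\omega)\|s\|^2+\omega\,s\cdot q-e^\ell\|q\|^2\big].$$

Maximizing the integrand over $q$ proves equation 13. □

The choice $\omega\equiv2$ gives

$$\Gamma\le\mathbb E\big[2\chi\ell-(1-e^{-\ell})\|s\|^2\big].\tag{15}$$

This inequality explains the scale of the results. The centered variable $\chi$ has size $\|S\|_F$, and Hardy's inequality keeps $\ell$ logarithmic.

**Lemma 7 (From priors to individual parameters).** *Let $\Theta\subseteq\mathbb R^p$ and $L:\Theta\to[0,\infty]$. Suppose that every finitely supported prior $G$ on $\Theta$ admits a safe $\delta$ with $r(G,\delta)\le\int L\,dG$. Then there is one safe $\delta'$ with $R(\beta,\delta')\le L(\beta)$ for all $\beta\in\Theta$.*

*Proof.* Discard the points where $L=\infty$. If none remain, take the local estimator.

View the safe estimators as a subset of $L^2(f_0;\mathbb R^p)$. This set is nonempty, convex and bounded. Each $R(\beta,\cdot)$ is convex. It is also norm lower semicontinuous, by Fatou's lemma along almost-everywhere convergent subsequences, and hence weakly lower semicontinuous. The safe set is therefore weakly closed and weakly compact.

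Apply Fan's theorem to $(\delta,G)\mapsto r(G,\delta)-\int L\,dG$, with $G$ ranging over finitely supported priors. The sup–min is at most zero, so a single safe $\delta'$ works for every $G$. Now take $G$ to be a point mass. □

### B.3 Proof of Theorem 2

Equation 15 gives $\Gamma\le4\mathbb E[\chi_+\log(1+h)]$. Writing $\Gamma=2\Gamma-\Gamma$ and using equation 12,

$$\Gamma\le\mathbb E\Big[8\chi_+\log(1+h)-\frac{(p-2)^2}{\|T\|^2}h^2\Big].$$

For $A\ge0$ and $D>0$, the maximizer of $A\log(1+h)-Dh^2$ over $h\ge0$ satisfies $2Dh(1+h)=A$. The maximum is thus at most $A\log(1+A/(2D))$, and

$$\Gamma\le8\,\mathbb E\Big[\chi_+\log\Big(1+\frac{4\chi_+\|T\|^2}{(p-2)^2}\Big)\Big].$$

The function $(x,y)\mapsto x\log(1+y/x)$, extended by zero at $x=0$, is concave and nondecreasing in both arguments. Also $\mathbb E\chi_+=\frac12\mathbb E|\chi|\le\mu:=\|S\|_F/\sqrt2$. Jensen's inequality, conditional on $\beta$, gives

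$$\Gamma\le\int8\mu\log\Big(1+\frac{4\,\mathbb E_\beta[\chi^2\|T\|^2]}{\mu(p-2)^2}\Big)dG(\beta).$$

Diagonalizing $S$ and using $\mathbb E(z^2-1)^3=8$ for $z\sim N(0,1)$, we find

$$\mathbb E_\beta[\chi^2\|T\|^2]=2\|S\|_F^2\big(\|S^{-1}\beta\|^2+\operatorname{tr}S^{-1}\big)+8\operatorname{tr}S.$$

Chebyshev's sum inequality gives $p\operatorname{tr}S\le\|S\|_F^2\operatorname{tr}S^{-1}$. The last display is therefore at most $2\|S\|_F^2(\|S^{-1}\beta\|^2+3\operatorname{tr}S^{-1})$. Since $4\sqrt2<6$ and $8\sqrt2<12$,

$$\Gamma(G)\le\int\psi_S\,dG.\tag{16}$$

For any estimator $\delta$, Lemma 1 now gives $r(G,\delta_G^\sharp)\le\int\{R(\beta,\delta)+\psi_S(\beta)\}\,dG$. Apply Lemma 7 with $\Theta=\mathbb R^p$ and $L=R(\cdot,\delta)+\psi_S$. The case $S=I_p$ is Theorem 2. □

### B.4 Proof of Theorem 3

In the rest of Appendix B, $S=I_p$ and $\chi=\|Z\|^2-p$. Let $\mathcal G_\rho$ be the set of finitely supported priors on the ball of radius $\rho$. Then

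$$\sup_{G\in\mathcal G_\rho}\Big\{\inf_{\delta'\in\mathcal S}r(G,\delta')-r(G)\Big\}\ \le\ \Pi(p,\rho)\ \le\ \sup_{G\in\mathcal G_\rho}\Gamma(G).\tag{17}$$

For the left inequality, take $\delta$ to be the Bayes rule of $G$. The right inequality follows from Lemmas 1 and 7.

**Part (i).** Let $G\in\mathcal G_\rho$. By equation 7,

$$D:=4\Delta u/u=2\mathbb E[\chi\mid Y]-\|s\|^2.$$

The function $u$ and its derivatives have Gaussian decay. We may therefore integrate by parts in equation 12 to obtain $\Gamma=4\int(v-u)\Delta u=\mathbb E[hD]$. Cauchy–Schwarz and the inequality in equation 12 give

$$\Gamma\le(p-2)^{-2}\,\mathbb E\big[D_+^2\|Y\|^2\big].$$

Put $\kappa=p/(p+\rho^2)$. From $\|s+\kappa Y\|^2\ge0$ and $s=-\mathbb E[Z\mid Y]$, we get $D\le\mathbb E[\Xi\mid Y]$, where

$$\Xi=2\chi-2\kappa Z\cdot Y+\kappa^2\|Y\|^2\le-\kappa p+\Xi_0,\qquad\Xi_0=\gamma\chi+d\cdot Z.$$

Here $\gamma=2-2\kappa+\kappa^2\in[1,2]$ and $d=-2\kappa(1-\kappa)\theta$, so $\|d\|^2\le4p$. For $0\le t\le1/8$,

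$$\mathbb E_\theta e^{t\Xi_0}=e^{-\gamma tp}(1-2\gamma t)^{-p/2}\exp\Big(\frac{t^2\|d\|^2}{2(1-2\gamma t)}\Big)\le e^{12pt^2}.$$

Taking $t=\kappa/24$ yields $\mathbb P(\Xi_0>\kappa p)\le e^{-\kappa^2p/48}$. By the inequalities of Jensen and Hölder,

$$\mathbb E\big[D_+^2\|Y\|^2\big]\le(\mathbb E\Xi_0^8)^{1/4}(\mathbb E\|Y\|^8)^{1/4}\,\mathbb P(\Xi_0>\kappa p)^{1/2}\le Cp(p+\rho^2)e^{-\kappa^2p/96}.$$

Together with equation 17, this proves equation 4.

**Part (ii): reduction.** Put $\tau=\lambda/\sqrt{2p}$. By passing to subsequences, we may assume that $\tau\to\tau_0\in[0,\infty]$. It suffices to treat finite $\tau_0$. Indeed, if $\tau_0=\infty$, the upper bound is just $\Gamma\le p$. The lower bound then follows by using smaller balls for which $\tau$ is an arbitrarily large constant.

Assume $\tau_0<\infty$. The target $p\{2\Phi(\tau)-1\}$ then has order $\lambda\sqrt p$.

**Part (ii): upper bound.** Let $\int\|\theta\|^2dG\le\rho^2$. Equation 16 and Jensen's inequality give $\Gamma\le C\lambda\sqrt p$. Equation 14 then gives $(\mathbb Ee^{\ell/2})^2\le C\lambda e^\lambda$. By Markov's inequality,

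$$P(x):=\mathbb P(\ell>x)\le e^{-(x-\lambda')/2},\qquad\lambda'=\lambda+\log\lambda+C.\tag{18}$$

Let $z\sim N(0,1)$ and $z_p=\chi/\sqrt{2p}$, and put

$$e_p=\sup_{t\in\mathbb R}|\mathbb E(z_p-t)_+-\mathbb E(z-t)_+|.$$

The central limit theorem and $\mathbb Ez_p^2=1$ imply convergence in Wasserstein-1 distance, so $e_p\to0$. Let $J=\varphi_1\circ\Phi^{-1}$, with $J(0)=J(1)=0$. Every event $E$ satisfies

$$\mathbb E[z_p\mathbf 1_E]\le\min\big\{J(\mathbb P(E))+e_p,\ \sqrt{\mathbb P(E)}\big\}.\tag{19}$$

The second bound is Cauchy–Schwarz. For the first, use $z_p\mathbf 1_E\le t\mathbf 1_E+(z_p-t)_+$ with $t=\Phi^{-1}(1-\mathbb P(E))$. The cases $\mathbb P(E)\in\{0,1\}$ are immediate.

Put $\tau'=\lambda'/\sqrt{2p}$ and $c_*=\varphi_1(\tau')$. Define

$$\omega_0(x)=\min\{1,\ c_*/J(P(x))\},$$

except that $\omega_0(x)=1$ if $J(P(x))=0$ or if $x$ is an atom of the law of $\ell$. Apply equation 13 with $\omega(x)=\omega_0(x)+e^{-x}$. Since $\omega\le2$, we have $1-\omega+\omega^2e^{-x}/4\le1-\omega_0$. By Fubini's theorem,

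$$\Gamma\le\int_0^\infty\big(\omega_0(x)+e^{-x}\big)\,\mathbb E[\chi\mathbf 1\{\ell>x\}]\,dx+\mathbb E\big[\|s\|^2(1-\omega_0(\ell))\big].\tag{20}$$

Consider the integral first. For the $\omega_0$ term on $[0,\lambda']$, use the first bound in equation 19. The atoms are countable and do not affect the integral. For the other terms, use the second bound in equation 19, together with equation 18 when $x>\lambda'$. The integral is then at most

$$\sqrt{2p}\,\{(c_*+e_p)\lambda'+5\}.$$

For the last term of equation 20, use $\|s\|^2\le\mathbb E[\|Z\|^2\mid Y]$. This bounds the term by $p\,\mathbb E[1-\omega_0(\ell)]+\sqrt{2p}$. Off the atoms, $P(\ell)$ agrees with the randomized probability transform of $\ell$, which is uniform on $[0,1]$. Hence

$$\mathbb E[1-\omega_0(\ell)]\le\int_0^1\Big(1-\frac{c_*}{J(y)}\Big)_+dy=\int_{-\tau'}^{\tau'}(\varphi_1(t)-c_*)\,dt=2\Phi(\tau')-1-2\tau'c_*.$$

The terms containing $c_*$ cancel, because $2p\tau'=\sqrt{2p}\,\lambda'$. We obtain

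$$\Gamma\le p\{2\Phi(\tau')-1\}+\sqrt{2p}\,(e_p\lambda'+6).$$

Since $\lambda'/\lambda\to1$ and the remainder is $o(\lambda\sqrt p)$, this proves the upper bound uniformly in $G$.

**Part (ii): lower bound.** There are four steps.

*Step 1: a diffuse background.* Let $U$ be the probability density proportional to $(1-\|\theta\|^2/\rho^2)_+^2$. Put $Q=\varphi*U$, and let $V_\rho$ be the volume of the ball of radius $\rho$. Under $U$, the variable $A_0=1-\|\theta\|^2/\rho^2$ has law $\mathrm{Beta}(3,p/2)$. Direct calculation gives

$$\sup U=\frac{(p+2)(p+4)}{8V_\rho},\qquad I(U)\le\frac{16}{\rho^2}\mathbb EA_0^{-2}=\frac{2(p+2)(p+4)}{\rho^2}.$$

Put $N=e^\lambda Q$. Convolution does not increase Fisher information, and $e^\lambda=\rho^2/p^{3/2}$. Therefore

$$I(N)\le C\sqrt p.\tag{21}$$

We also claim that, for $Y\sim Q$,

$$\log Q(Y)=-\log V_\rho+o_P(\sqrt p).\tag{22}$$

The upper bound follows from $Q\le\sup U$. For the lower bound, put $\rho_1^2=\rho^2+2\rho p^{1/8}+2p$. Then $\mathbb P(\|Y\|\le\rho_1)\to1$, and

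$$\log(V_{\rho_1}/V_\rho)\le p^{9/8}/\rho+p^2/\rho^2=o(\sqrt p).$$

The event $\{\|Y\|\le\rho_1,\ Q(Y)\le1/(pV_{\rho_1})\}$ has probability at most $1/p$. This proves equation 22.

*Step 2: a bound for all safe estimators.* Fix $G\in\mathcal G_\rho$ with marginal $F$, and let $\delta'$ be safe. Apply equation 9 to the measure $G+e^\lambda U$, and use $r(U,\delta')\le p$. This gives $r(G,\delta')\ge p-I(F+N)$, and hence

$$r(G,\delta')-r(G)\ge I(F)-I(F+N).$$

Put $\alpha=N/(F+N)$, $s_N=\nabla\log N$ and $A=\int F\alpha\|s\|^2$. Since $F\alpha\le N$, we have $|\int F\alpha\,s\cdot s_N|\le\sqrt{A\,I(N)}$. Expanding $I(F+N)$ gives

$$I(F)-I(F+N)=A-2\int F\alpha\,s\cdot s_N-\int N\alpha\|s_N\|^2\ge A-2\sqrt{A\,I(N)}-I(N).\tag{23}$$

Let $k=\log(1+N/F)$. Then $\mathbb Ee^k=1+e^\lambda$ and $\nabla k=\alpha(s_N-s)\in L^2(F)$. Equation 10 yields

$$\mathbb E[\chi k]=A-\int F\alpha\,s\cdot s_N\le A+\sqrt{A\,I(N)}.\tag{24}$$

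It now suffices to find $G$ such that

$$\mathbb E[\chi k]\ge(1-o(1))\,p\{2\Phi(\tau)-1\}.\tag{25}$$

Indeed, the right side has order $\lambda\sqrt p$, so equations 21 and 24 force $I(N)=o(A)$. Equations 23 and 24 then give $I(F)-I(F+N)\ge(1-o(1))\mathbb E[\chi k]$.

*Step 3: a random code.* Put

$$M=\big\lceil V_\rho(2\pi e)^{-p/2}e^{-\lambda/2}\big\rceil.$$

The quantity being rounded exceeds one for large $p$, because $V_\rho\ge(2\rho/\sqrt p)^p$, $\sqrt p\le\rho^{2/3}$ and $e^{\lambda/2}\le\rho$. Rounding therefore changes its logarithm by at most $\log2$.

Draw $\theta_1,\ldots,\theta_M$ independently from $U$, and let $G$ be uniform on these points. From now on, probabilities also average over this draw. By symmetry we may take $Y=\theta_1+Z$, so that $Y\sim Q$. Write

$$\frac{F(Y)}{Q(Y)}=e^j+W,\qquad j=\log\frac{\varphi(Z)}{MQ(Y)},\qquad W=\sum_{i\ge2}\frac{\varphi(Y-\theta_i)}{MQ(Y)}.$$

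Independence gives $\mathbb EW\le1$. Equation 22 and the choice of $M$ give

$$j=(\lambda-\chi)/2+o_P(\sqrt p).$$

Now $k=\log\big(1+e^\lambda/(e^j+W)\big)$, and so

$$(\lambda-j_+)_+-\log(1+W)\ \le\ k\ \le\ (\lambda-j)_++\log2.$$

Moreover, $\mathbb Ee^k=1+e^\lambda$ implies

$$\mathbb P(k>\lambda+t)\le2e^{-t}.\tag{26}$$

Together these bounds give $k=(\lambda-j_+)_++O_P(1)$. Writing $[x]_0^1=\min(1,x_+)$, we conclude that

$$\frac k\lambda=\Big[\frac12+\frac{z_p+o_P(1)}{2\tau}\Big]_0^1+o_P(1).$$

*Step 4: the limit.* The pair $(z_p,k/\lambda)$ converges in law to $(z,\zeta(z))$. Here $\zeta(z)=[\frac12+\frac z{2\tau_0}]_0^1$ if $\tau_0>0$, and $\zeta(z)=\mathbf 1\{z>0\}$ if $\tau_0=0$. Both coordinates have bounded fourth moments, the second by equation 26. Their product is therefore uniformly integrable. By Gaussian integration by parts,

$$\frac{\mathbb E[\chi k]}{\lambda\sqrt{2p}}\longrightarrow\mathbb E[z\zeta(z)]=\frac{2\Phi(\tau_0)-1}{2\tau_0},$$

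where the ratio means $\varphi_1(0)$ at $\tau_0=0$. Since $\lambda\sqrt{2p}=2p\tau$, equation 25 holds on average over the code. It therefore holds for some code. With equation 17, this completes the proof of Theorem 3. □

### B.5 Proof of Theorem 4

Let $G\in\mathcal G_\rho$ and put $H=2\chi_+(1+\ell)$. Since $\ell\le(1+\ell)(1-e^{-\ell})$, equation 15 gives

$$\Gamma\le\mathbb E\big(H-\|s\|^2\big)_+.$$

The error of the Bayes rule is $Z+s$, so $\mathbb E\|Z+s\|^2=r(G)$. Let $0<H_0\le p/4$. On the event $\|s\|^2<H\le H_0$, we have $\|Z\|>\sqrt p$ and $\|s\|\le\sqrt p/2$. Hence $\|Z+s\|^2\ge p/4$ on this event. The inequalities of Markov and Cauchy–Schwarz give

$$\Gamma\le\frac{4H_0}{p}\,r(G)+(\mathbb EH^2)^{1/2}\,\mathbb P(H>H_0)^{1/2}.\tag{27}$$

Equation 14 and $\Gamma\le p$ imply $\mathbb Ee^{\ell/2}\le2(p+\rho)$. Consequently,

$$\mathbb P(\ell>t)\le2(p+\rho)e^{-t/2},\qquad(\mathbb EH^2)^{1/2}\le C\sqrt p\log(p+\rho).$$

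The chi-squared Chernoff bound gives $\mathbb P(\chi>4\sqrt{pt})\le e^{-t}$ for $0\le t\le p$.

Take $t=C_0\Lambda$ and $H_0=8\sqrt{pt}\,(1+t)$, with $C_0$ a large universal constant. If $c$ is small enough, the assumption $\Lambda^3\le cp$ ensures $t\le p$ and $H_0\le p/4$. The last term of equation 27 is then at most $C(p+\rho)^2e^{-C_0\Lambda/4}\le\eta$. Therefore

$$\Gamma(G)\le C\Lambda^{3/2}p^{-1/2}\,r(G)+\eta.$$

Since $r(G)\le r(G,\delta)$, Lemma 1 verifies the hypothesis of Lemma 7 on the ball, with $L$ equal to the right side of equation 6. □

## C PROOFS FOR THE LINEAR MODEL

*Proof of Theorem 5.* Condition on the history and the current design. By Assumptions 1–2, $\widetilde\beta\sim N(\beta,S)$, and $T=S^{-1}\widetilde\beta$ is sufficient. If $\delta$ has infinite risk everywhere, take $\delta'=\widetilde\beta$. Otherwise, the Rao–Blackwell theorem replaces $\delta$ by a function of $T$ without increasing its risk.

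Subtracting $a$ from $\beta$ translates $T$ by $-S^{-1}a$, and equation 1 commutes with translations. We may therefore take $a=0$.

Sections B.2–B.3 were proved for general $S$. Lemma 1 and equation 16 give the first statement. Lemma 7 with $L=R(\cdot,\delta)+\psi_S$ gives the second. □
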